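# A Hamiltonian Method for Counting Solutions of Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm that estimates the projective degrees of any rational map with integer coefficients, the degree of the defining forms being given in unary. These degrees count the complex solutions of generic systems built from the map. Each is found within a factor $1\pm\varepsilon$, unless it is at most $\varepsilon$ times the preceding one. Their sum is always approximated. Consequences include approximation schemes for the degree of the central curve under arbitrary polynomial constraints and a generic quadratic cost, and for the number of regions of a central rational hyperplane arrangement. The algorithm runs an integrable Hamiltonian system of affine-scaling type along Brownian paths in complex time. Its rapid mixing is deduced from Yau's theorem and a height inequality.

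**Key words:** central curve, integrable Hamiltonian systems, monodromy, approximate counting

## 1 Introduction

Let $g_1,\dots,g_m$ be polynomials, and suppose that a cost function is to be maximized subject to

$$g_j(x)\ge 0,\quad j=1,\dots,m,\quad x\in\mathbb R^n. \tag{1.1}$$

Put $\psi=\sum_j\nabla g_j/g_j$. For concave constraints, a compact feasible set and a nondegenerate barrier, Faybusovich [10] showed that $\psi$ is a diffeomorphism of the interior onto $\mathbb R^n$. It linearizes the system

$$\dot x=-D\psi(x)^{-1}c,\qquad \dot c=0, \tag{1.2}$$

which has the Hamiltonian $\langle c,c\rangle/2$ and whose trajectories include the central path. He suggested that the same Hamiltonian might be useful for nonlinear equality constraints.

Over the complex numbers $\psi$ has many sheets, and the trajectories are algebraic curves. The study of their degrees goes back to Bayer and Lagarias [3]. Formulas are known for linear programs [7], where such degrees bound the total curvature, and for generic quadratic and semidefinite programs [14]. We show that a system of type (1.2) can be used to count its own sheets. This works for any rational map.

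Let $F=(f_0,\dots,f_M)$, $f_0\neq0$, be forms of degree $d\ge1$ in $z\in\mathbb C^{n+1}$ with integer coefficients. Let $Z\subset\mathbb P^n$ be their common zero set. The *projective degree* $d_k$, $0\le k\le n$, is the number of points of $\mathbb P^n\setminus Z$ at which $k$ generic linear combinations of the $f_i$ and $n-k$ generic linear forms vanish. Thus $d_0=1$. If $M=n$, then $d_n$ is the number of preimages of a generic point.

We assume that $F$ is given by a division-free straight-line program with integer constants, together with an integer $L$. All intermediate polynomials have degree at most $L$ and coefficient $\ell^1$-norm at most $2^L$, and $\sum_i\|f_i\|_1\le2^L$. The *size* of $F$ is $n+M+L$ plus the length of the program. This covers lists of monomials with unary exponents, products of linear forms, and determinants. Running times count bit operations.

**Theorem 1.1** *There is a randomized algorithm which, given $F$ and $0<\varepsilon<1$, runs in time polynomial in the size of $F$ and $1/\varepsilon$. With probability at least $3/4$ it returns numbers $\hat d_k$ such that*

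$$|\hat d_k-d_k|\le\varepsilon\max(d_k,d_{k-1}),\qquad k=1,\dots,n. \tag{1.3}$$

No genericity, smoothness or conditioning is assumed of $F$ or $Z$. In particular, $\sum_kd_k$ has a fully polynomial randomized approximation scheme (FPRAS). A single $d_k$ has one on any class of inputs where $d_{k-1}/d_k$ is polynomially bounded.

The *central curve* of (1.1) is the closure of the set of $x\in\mathbb C^n$ at which $\psi(x)$ is defined and nonzero and the gradient of the cost lies in $\mathbb C\psi(x)$.

**Corollary 1.2** *Let $n\ge2$. Let the $g_j$ be arbitrary nonzero integer polynomials, with exponents in unary and $\sum\deg g_j\ge2$. The degree of the central curve for a generic quadratic cost has an FPRAS.*

**Corollary 1.3** *For central hyperplane arrangements over $\mathbb Q$, the number of real regions and the absolute value of each coefficient of the characteristic polynomial have an FPRAS. So does the number of acyclic orientations of a graph.*

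Counting acyclic orientations exactly is #P-hard [18], so the same is true of projective degrees.

The closest algorithms I know rely on convex or combinatorial structure. They approximate volumes of convex bodies [9], numbers of matchings [16] and numbers of matroid bases [2]. The ratio $d_{k-1}/d_k$ plays the part that the ratio of near-perfect to perfect matchings plays in [16]. The counting problems of Corollary 1.3 are discussed in [1], where obstacles to the basis-exchange approach are proved. For general polynomial systems, monodromy is used to find solutions [8] and to estimate their number [13]. Those analyses assume that the loops act as random permutations. Here mixing is proved, and I know of no earlier approximation scheme of this generality.

Several ingredients are borrowed. The Gaussian measure on pairs of a system and a solution, and the sampling of a system through a given solution, come from Shub and Smale [20] and Beltrán and Pardo [4]. Controlling a Kähler Laplacian through an auxiliary Monge–Ampère equation is the method of Guo, Phong, Song and Sturm [12]; see also Guedj and Tô [11]. Their estimates are for fixed dimension and stronger integrability hypotheses. We need polynomial dependence on the dimension, an entropy hypothesis only, and a chain that can be simulated.

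Section 2 defines the chain. Sections 3 and 4 prove that it mixes, Section 5 implements it, and Section 6 completes the proofs.

## 2 Dynamical Systems that Permute Solutions

Put $dd^c=\frac{i}{2\pi}\partial\bar\partial$. We identify $dd^cu$ with the Hermitian form $v\mapsto\sum u_{a\bar b}v_a\bar v_b$, and treat other real $(1,1)$-forms in the same way. On $\mathbb P^n\setminus Z$ define

$$s(z)=z\otimes F(z)\in\mathbb C^N,\qquad \omega_0=dd^c\ln|z|^2,\qquad \omega=dd^c\ln|s|^2\ge\omega_0,$$

where $N=(n+1)(M+1)$. Define also

$$\Lambda(z)=\ln\frac{4^L|z|^{2d}}{|F(z)|^2}\ge0 .$$

All integrals are taken outside $Z$. Crofton's formula gives $d_k=\int(\omega-\omega_0)^k\wedge\omega_0^{n-k}$, so

$$D_k:=\int\omega^k\wedge\omega_0^{n-k}=\sum_{i=0}^k\binom ki d_i. \tag{2.1}$$

The number $D_n$ is the degree of the graph of $F$ in the Segre embedding. Both $(d_k)$ and $(D_k)$ are log-concave without internal zeros, by the Khovanskii–Teissier inequalities [17, Section 1.6]. Since $D_1\le d+1$,

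$$D_{k-1}\le D_k\le(d+1)D_{k-1}. \tag{2.2}$$

Fix $k\ge1$ and a $k$-dimensional projective subspace $\Pi$ with

$$\int_\Pi\omega^k=D_k,\qquad\int_\Pi\omega^{k-1}\wedge\omega_0=D_{k-1}. \tag{2.3}$$

Almost every subspace has these properties. Let $\mu=\mu_\Pi$ be the probability measure $\omega^k/D_k$ on $\Pi$. Lengths and traces on $T\Pi$ refer to $\omega$.

Let $\Sigma$ consist of the pairs $(A,z)$ where $A\in\mathbb C^{k\times N}$ and $z\in\Pi\setminus Z$ is a nondegenerate solution of $As(z)=0$. The projection $(A,z)\mapsto A$ is locally biholomorphic. Over a Zariski open set it is a covering with $D_k$ sheets.

As in [10], use this projection to pull the canonical symplectic form back to $\Sigma\times\mathbb C^{k\times N}$. In an affine chart, the Hamiltonian $\|C\|^2/2$ generates

$$\dot A=C,\qquad\dot C=0,\qquad\dot z=-(A\,Ds(z))^{-1}Cs(z). \tag{2.4}$$

Its trajectories satisfy $(A+\beta C)s(z(\beta))=0$. We allow the time $\beta$ to be complex.

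A *Gaussian* matrix has independent standard complex normal entries. Call $(A,z,C)$ *standard* if $A$ is Gaussian, $z$ is uniform among its $D_k$ solutions, and $C$ is an independent Gaussian matrix.

For a point $z$, let $e_0=s/|s|,e_1,\dots,e_k$ be an orthonormal basis of the span of $s$ and its derivatives along $\Pi$. Put $R=A(e_1,\dots,e_k)$.

**Lemma 2.1** *For a standard triple, $z$ has law $\mu$. Given $z$, we have $Ae_0=0$, the matrix $R$ has density $|\det R|^2/k!$ relative to the Gaussian law, and $A$ is Gaussian and independent of $R$ on $\{e_0,\dots,e_k\}^\perp$.*

*The velocity $v=\dot z$ in (2.4) satisfies*

$$\mathbf E[\theta(v)\mid z]=\operatorname{tr}\theta,\qquad \mathbf E[|v|^21_{\mathcal E}]\le2k\sqrt{2\mathbf P(\mathcal E)} \tag{2.5}$$

*for every Hermitian form $\theta$ at $z$ and every event $\mathcal E$.*

**Proof:** The map $v\mapsto(e_i^*Ds\,v/|s|)_{i=1}^k$ is an isometry of $T_z\Pi$ onto $\mathbb C^k$. Hence the coarea (Kac–Rice) formula reads

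$$\mathbf E\sum_{As(z)=0}\phi(A,z)=\int_\Pi\mathbf E\Big[\phi(A,z)\frac{|\det R|^2}{k!}\,\Big|\,Ae_0=0\Big]\omega^k$$

for Gaussian $A$ and $\phi\ge0$. This proves the first part.

The resulting law of $R$ is invariant under unitary multiplication on either side, and $RR^*$ is a complex Wishart matrix with $k+1$ degrees of freedom. In the isometric coordinates, $v=-R^{-1}Ce_0$. Thus $v$ is isotropic, and $|v|^2$ has the law of $\Gamma_k/\Gamma_2$, a ratio of independent gamma variables of shapes $k$ and $2$. Its mean is $k$, which gives the first formula in (2.5).

Since $\Gamma_2$ has density $xe^{-x}$,

$$\mathbf E[|v|^21_{|v|^2>y}]\le\mathbf E\Gamma_k^2/y\le2k^2/y.$$

Minimizing $y\mathbf P(\mathcal E)+2k^2/y$ over $y$ gives the second. ∎

One *step* from $z_0$ is defined as follows.

1. Draw $A$ from the conditional law in Lemma 2.1, and draw a Gaussian $C$.
2. Independently, draw a complex Brownian motion $\beta_t$ with $\mathbf E|\beta_t|^2=t$, and a time $\tau$ uniform on $[0,1]$.
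3. Continue the solution of $(A+\beta C)s=0$ from $z_0$ along $\beta_t$, obtaining a path $z_t$. Return $z_\tau$.

Almost surely only finitely many values of $\beta$ leave the Zariski open set above, and Brownian motion avoids them. So the step is well defined.

**Proposition 2.2** *Let $z_0$ have law $\mu$, and let $v_t=(1+|\beta_t|^2)\,dz/d\beta$ at time $t$. Given the Brownian path, $(z_t,v_t)$ has the law of the pair $(z,v)$ in Lemma 2.1. In particular, the step preserves $\mu$.*

**Proof:** For fixed $\beta$, the matrices

$$A'=\frac{A+\beta C}{\sqrt{1+|\beta|^2}},\qquad C'=\frac{C-\bar\beta A}{\sqrt{1+|\beta|^2}}$$

are independent and Gaussian. Continuation along a fixed path is a bijection between solution sets, so $(A',z_t,C')$ is standard. At $z_t$ we have $C's=\sqrt{1+|\beta|^2}\,Cs$. By (2.4), the velocity of this triple is $v_t$. ∎

Put $w_t=(1+|\beta_t|^2)^{-2}$. Because $z(\beta)$ is holomorphic, Itô's formula shows that for smooth $U$

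$$U(z_t)-\int_0^tw_r\,dd^cU(v_r)\,dr\quad\text{is a local martingale.} \tag{2.6}$$

## 3 An Isoperimetric Inequality

Let $\lambda=\lambda(\Pi)=\int\Lambda\,d\mu$ and

$$K=2(d+2)\big(k\ln4d+k\lambda+\ln2k\big)+\lambda+1.$$

For a Borel set $S$ put $q(S)=\mathbf P(z_0\in S,\ z_\tau\notin S)$, where $z_0$ has law $\mu$. By stationarity $q(S)=q(S^c)$.

**Theorem 3.1** *If $\mu(S)\le1/2$, then*

$$q(S)\ge\gamma\,\mu(S)^2,\qquad\gamma=\frac{2^{-14}}{k^4+kK}.$$

We shall construct a bounded function whose drift is positive on most of $S$. Recall that $\varphi$ is *$\omega_0$-psh* if $\varphi+\ln|z|^2$ is plurisubharmonic.

**Lemma 3.2** *If $\varphi$ is $\omega_0$-psh on $\Pi$ and $\max\varphi=0$, then*

$$\int|\varphi|\,d\mu\le2(k\ln4d+k\lambda+\ln2k).$$

**Proof:** Let $\varphi(x_0)=0$, and let $\operatorname{dist}$ denote the sine of the angle between two points. On a projective line through $x_0$,

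$$\varphi(x)=c+\int\ln\operatorname{dist}(x,y)^2\,d\nu(y)$$

for a probability measure $\nu$. Evaluation at $x_0$ gives $c\ge0$. On a line, $\operatorname{dist}(\cdot,y)^2$ is uniform on $[0,1]$. By Jensen's inequality, the mean of $e^{-\varphi/2}$ on the line is therefore at most $2$.

Along the lines through $x_0$, the uniform measure $\sigma=\omega_0^k$ has conditional density $k\operatorname{dist}(\cdot,x_0)^{2k-2}\le k$. Hence $\int e^{-\varphi/2}d\sigma\le2k$.

For orthogonal unit vectors $z,v$, Cauchy's estimate on a circle of radius $d^{-1/2}$ gives $|DF(z)v|^2\le ed\,4^L$. Thus $\omega\le4de^\Lambda\omega_0$, and

$$\int\ln\frac{d\mu}{d\sigma}\,d\mu\le k\ln4d+k\lambda.$$

Now apply the entropy inequality $\int f\,d\mu\le\int\ln(d\mu/d\sigma)\,d\mu+\ln\int e^fd\sigma$ with $f=-\varphi/2$. ∎

**Lemma 3.3** *Let $\mu(S)\le1/2$ and $0<\delta<1$. There are a smooth function $U$ on $\Pi\setminus Z$, a set $G\subset S$, and measurable Hermitian forms $P,Q\ge0$ such that*

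$$|U|\le K/\delta+1,\qquad dd^cU\ge P-\omega-Q,$$

$$\operatorname{tr}P=(k+\tfrac12)1_G,\qquad\mu(S\setminus G)\le2\delta,\qquad\int\operatorname{tr}Q\,d\mu\le2k\delta.$$

**Proof:** Resolve the indeterminacy of $s|_\Pi$ by a connected projective manifold $X\to\Pi$, isomorphic to $\Pi$ outside $Z$. The form $\omega$ extends to a smooth semipositive form on $X$. Let $\omega_1$ be the Fubini–Study form of a projective embedding of $X$. On a Zariski open subset of $\Pi$, this embedding is given by a vector $H$ of forms of some degree $h$. The form $\omega_\epsilon=\omega+\epsilon\omega_1$ is Kähler. Below, $\epsilon>0$ is taken sufficiently small.

Choose a smooth $\varrho>0$ on $X$ with $\int\varrho\,d\mu\le0.55$ and $\mu(S\cap\{\varrho<1\})\le\delta$. Yau's theorem [22] says that every smooth positive volume form of the correct total mass is the volume form of a Kähler metric in a given Kähler class. So there is a smooth $u$ with

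$$\theta=\omega_\epsilon+dd^cu>0,\qquad\theta^k=c_\epsilon\varrho\,\omega_\epsilon^k.$$

As $\epsilon\to0$, we have $c_\epsilon\to1/\int\varrho\,d\mu>e^{1/2}$. The arithmetic–geometric mean inequality gives

$$\operatorname{tr}\theta\ge ke^{1/(2k)}\ge k+\tfrac12\quad\text{where }\varrho\ge1. \tag{3.1}$$

The function

$$\varphi=u-\Lambda+\epsilon\ln(|H|^2/|z|^{2h})$$

is bounded above. It satisfies $dd^c\varphi+(1+d+\epsilon h)\omega_0=\theta$ on a Zariski open set. Hence $\varphi/(d+2)$ extends to an $\omega_0$-psh function on $\Pi$. Add a constant to $u$ so that $\max\varphi=0$. The logarithm in the last term has only logarithmic singularities on $X$, so it is $\mu$-integrable. Lemma 3.2 now gives $\int|u|\,d\mu\le K$. With $T=K/\delta$, we get $\mu(|u|>T)\le\delta$.

Let $\chi$ be smooth, odd and nondecreasing, equal to the identity on $[-T,T]$, concave on $[0,\infty)$, and constant beyond $T+1$. Put $U=\chi(u)$. Then

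$$dd^cU\ge\chi'(u)\theta-\omega-Q,\qquad Q=\epsilon\omega_1+\eta,$$

where $\eta(v)=\max(0,-\chi''(u))\,|\partial u(v)|^2$.

Let $\chi_1$ equal $\chi$ on the positive axis and the identity on the negative axis. Stokes' theorem on $X$, applied to $\chi_1(u)-u$, gives

$$\int\eta\wedge\omega^{k-1}=\int(\chi_1'(u)-1)\,dd^cu\wedge\omega^{k-1}\le\int_{u>T}\omega_\epsilon\wedge\omega^{k-1}\le\delta D_k+O(\epsilon).$$

Since $\operatorname{tr}Q\cdot\omega^k=kQ\wedge\omega^{k-1}$, the bound on $Q$ follows.

Finally, let $G=S\cap\{\varrho\ge1,\ |u|\le T\}$ and $P=1_G(k+\frac12)\theta/\operatorname{tr}\theta$. By (3.1), $P\le\chi'(u)\theta$. ∎

**Proof of Theorem 3.1:** Write $a=\mu(S)>0$ and $q=q(S)$. Apply Lemma 3.3 with $\delta=a/(80k)$. By stationarity,

$$I:=\mathbf E\big[1_S(z_0)(U(z_\tau)-U(z_0))\big]=\mathbf E\big[(1_S(z_0)-1_S(z_\tau))U(z_\tau)\big]\le\frac{162kK}{a}\,q. \tag{3.2}$$

The function $U$ is bounded, and by (2.5) the negative part of its drift is integrable. Localization in (2.6) therefore gives

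$$I=\mathbf E\big[W\,1_S(z_0)\,dd^cU(v_\tau)\big],\qquad W=(1-\tau)w_\tau\in[0,1].$$

By Proposition 2.2, $W$ is independent of $(z_\tau,v_\tau)$. By Jensen's inequality,

$$\mathbf EW\ge\int_0^1\frac{1-t}{(1+t)^2}\,dt>\frac14.$$

Insert $dd^cU\ge P-\omega-Q$. The term with $Q$ costs at most $2k\delta$. In the remaining term, replace $1_S(z_0)$ by $1_S(z_\tau)$. These differ with probability $2q$, and $|(P-\omega)(v)|\le k|v|^2$. By (2.5), the replacement costs at most $4k^2\sqrt q$. Hence

$$I\ge\mathbf EW\cdot\big((k+\tfrac12)\mu(G)-ka\big)-2k\delta-4k^2\sqrt q\ \ge\ \frac a8-5k\delta-4k^2\sqrt q .$$

Together with (3.2), this gives

$$\frac a{16}\le4k^2\sqrt q+\frac{162kK}{a}\,q.$$

One of the two terms on the right is at least $a/32$, and the theorem follows. ∎

A *lazy step* performs a step with probability $1/2$ and otherwise stays in place.

**Corollary 3.4** *If the initial law is at most $B\mu$, then after $m$ lazy steps its total variation distance from $\mu$ is at most $(B^3/(\gamma^2m))^{1/4}$.*

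**Proof:** Let $f$ be the current density, $f^+$ the next one, and $\Delta$ the current distance. Both densities are at most $B$. The decrease of the squared $L^2(\mu)$ norm is an expected conditional variance, and laziness gives

$$\|f\|_2^2-\|f^+\|_2^2\ge\tfrac14\mathbf E(f(z_0)-f(z_\tau))^2.$$

Put $a_r=\min(\mu(f>r),\mu(f\le r))$. Then $\int_0^Ba_r\,dr=\|f-\operatorname{median}f\|_1\ge\Delta$, so

$$\mathbf E|f(z_0)-f(z_\tau)|=2\int_0^Bq(\{f>r\})\,dr\ge2\gamma\int_0^Ba_r^2\,dr\ge2\gamma\Delta^2/B.$$

Each lazy step thus lowers $\|f\|_2^2$ by at least $\gamma^2\Delta^4/B^2$. Initially $\|f\|_2^2\le B$, and $\Delta$ never increases. ∎

## 4 An Arithmetic Estimate

It remains to bound $\lambda$. Individual solutions may lie extremely close to $Z$. Integrality of the coefficients keeps the average of $\Lambda$ small.

**Proposition 4.1** *For a uniformly random $k$-dimensional subspace $\Pi$, the expectation of $\lambda(\Pi)$ is at most a polynomial $\lambda_*$ in $n,d,L$.*

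We use two facts about the Faltings height $\operatorname{ht}(Y)$, taken with the Fubini–Study metric. Here $Y$ is a geometrically irreducible projective variety of dimension $n$ over $\mathbb Q$.

**(H1)** If an integer form $G$ of degree $d$ does not vanish identically on $Y$, then

$$\int_Y\ln\frac{|y|^d}{|G(y)|}\,\omega_{FS}^n\le d\operatorname{ht}(Y).$$

The difference of the two sides is the height of the effective cycle cut out by $G$, which is nonnegative [6, Section 3.2].

**(H2)** If the algebraic points of absolute height at most $h_0$ are Zariski dense in $Y$, then $\operatorname{ht}(Y)\le(n+1)h_0\deg Y$ [24, Theorem 5.2].

**Proof:** For positive integers $a,b$, let $Y$ be the closure of the image of

$$y=z^{\otimes(a+b)}\otimes F(z)^{\otimes a}.$$

This map is birational onto $Y$ and pulls $\omega_{FS}$ back to $a\omega+b\omega_0$.

Let the coordinates of $z$ be roots of unity. Then the coordinates of $y$ are algebraic integers, and every conjugate of $y$ has norm at most $(n+1)^{(a+b)/2}2^{aL}$. Such points are Zariski dense, so (H2) applies with $h_0=(a+b)(L+\ln(n+1))$.

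The vector $y$ contains the block $y'=z_0^{a+b-1}f_0(z)^a\,z$. Take $G(y)=f_0(y')$. Then $|G(y)|/|y|^d\le|F(z)|/|z|^d$. If $\mu_{a,b}$ denotes the normalized measure $(a\omega+b\omega_0)^n$, then (H1) gives

$$\int\Lambda\,d\mu_{a,b}\le2L+2d(n+1)h_0. \tag{4.1}$$

By Crofton's formula, the average of $\mu_\Pi$ is $\nu_k=\omega^k\wedge\omega_0^{n-k}/D_k$. Choose

$$t=\frac{kD_{k-1}}{(n-k+1)D_k},\qquad b=n^2(d+1),\qquad a=\lceil bt\rceil.$$

By (2.2), $n\le bt\le nb$. The sequence $T_i=\binom nia^ib^{n-i}D_i$ is log-concave, and $1\le T_k/T_{k-1}\le1+1/n$. Therefore $T_i\le eT_k$ for all $i$.

Every term in the binomial expansion of $(a\omega+b\omega_0)^n$ is nonnegative. Hence $\nu_k\le e(n+1)\mu_{a,b}$. Since $\Lambda\ge0$, the proposition follows from (4.1). ∎

## 5 Following the Trajectories

The Jacobian along a path may be exponentially ill-conditioned. We use Taylor expansions of high order, so that only the logarithm of its condition number affects the cost. The choice of step sizes resembles the walk on spheres [19].

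**Proposition 5.1** *Let $\lambda(\Pi)\le\lambda_0$, let $z_0$ have law $\mu$, and let $0<\delta<1$. There is a polynomial $p_*$ in the size of $F$, $\lambda_0$ and $1/\delta$ with the following property. Outside an event of probability $\delta$, for every $j\ge1$, the point $z_\tau$ can be computed to $j$ bits in time polynomial in $p_*+j$. The computation needs $j+p_*$ bits of $z_0$, of an orthonormal basis of $\Pi$, and of each random variable that it draws.*

**Proof:** Here "poly" means a polynomial in the three parameters. We discard a bounded number of events, each with probability a small multiple of $\delta$.

Use the affine chart $z=z_0+\sum x_ib_i$, where $z_0,b_1,\dots,b_k$ are orthonormal. Put

$$\Phi(x,\beta)=(A+\beta C)s(z),\qquad J=\det\partial_x\Phi.$$

The path $x_t$ starts at $0$. It almost surely stays finite, since an algebraic function has finitely many poles.

*Conditioning.* We may assume that $\|A\|$, $\|C\|$, $\sup_{t\le1}|\beta_t|$, $\Lambda(z_0)$ and $|\det R|^{-1}$ are at most poly. For the last two, use Markov's inequality and the density of $R$. Since $\omega\ge\omega_0$,

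$$|J(0,0)|\ge|F(z_0)|^k|\det R|\ge2^{-\mathrm{poly}}.$$

Also $|J|^2\le c(1+|x|^2)^{kd}(1+|\beta|^2)^k$, where $c\ge1$ depends only on $A,C$ and the size of $F$, and is at most $2^{\mathrm{poly}}$ under our assumptions. Consider

$$N_t=\ln\frac{c(1+|x_t|^2)^{kd+1}(1+|\beta_t|^2)^k}{|J(x_t,\beta_t)|^2}\ \ge\ \ln(1+|x_t|^2).$$

The function $\ln|J|$ is harmonic along the solution branch. By (2.5) and (2.6), $N_t-N_0$ is a local martingale plus an increasing process with expectation at most $k(kd+2)$ at time $1$. Optional stopping gives

$$\mathbf P\Big(N_0\le B_0,\ \sup_{t\le1}N_t\ge B\Big)\le\frac{B_0+k(kd+2)}{B}.$$

We may therefore fix an integer $p=\mathrm{poly}$, $p\ge3$, and assume the following for all $t\le1$. The quantities $|x_t|$, $|\beta_t|$ and $\|(\partial_x\Phi)^{-1}\|$ are at most $2^p$. So are the norms of the first and second derivatives of $\Phi$ within distance $1$ of $(x_t,\beta_t)$. Taylor's formula gives

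$$|x-x_t|\le2^{-2p}\quad\Longrightarrow\quad|x-x_t|\le2^{p+1}|\Phi(x,\beta_t)|. \tag{5.1}$$

Newton's method converges quadratically from within $2^{-3p}$ of $x_t$.

*Discs of analyticity.* For a solution germ $x(\beta)$, let $\rho\le1$ be the largest radius of a disc, centered at its base point, on which it is holomorphic with $|x|<2^{p+1}$. Write $\rho_t$ for the value at time $t$. The contraction principle, applied on the ball of radius $2^{-2p-2}$ about $x_t$, gives $\rho_t\ge2^{-5p}$ under our assumptions.

On the Riemann surface of germs with $|x|<2^{p+1}$, consider the continuous function $V=\ln^2(e/\rho)$. If $\rho<1$ at a germ, some point $\beta^*$ on the boundary of its disc obstructs extension. Nearby germs then have $\rho\le|\beta-\beta^*|$. So $V$ is touched from below by $\ln^2(e/|\beta-\beta^*|)$, and $\partial_\beta\partial_{\bar\beta}$ of this function equals $1/(2\rho^2)$ at the point of contact. Where $\rho=1$, the function $V$ attains its minimum. Thus

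$$\partial_\beta\partial_{\bar\beta}V\ge1_{\rho<1}/(2\rho^2)$$

in the sense of distributions. Stop the path at the first time $\vartheta$ when $\rho_t\le2^{-6p}$, or at time $1$. Dynkin's formula gives $\mathbf E\int_0^\vartheta\rho_t^{-2}dt\le1+2(1+6p)^2$. Hence we may assume

$$\mathcal I:=\int_0^1\rho_t^{-2}\,dt\le\mathrm{poly}. \tag{5.2}$$

*Continuation.* Subdivide $[0,\tau]$ dyadically, drawing Brownian midpoints only when they are needed. Put $r_l=\kappa\sqrt{\tau(l+1)2^{-l}}$. For a suitable $\kappa=\mathrm{poly}$, Gaussian tails and a union bound let us assume that, on every interval of level $l$, the Brownian path stays within $r_l$ of its initial value.

Suppose $x_t$ is known at the left end of such an interval, and write $r=r_l$. If $r>1/4$, bisect the interval. Otherwise compute the Taylor polynomial $y(\zeta)=\sum_{i\le m}y_i\zeta^i$ of $x(\beta_t+r\zeta)$. Accept if $|y_i|\le2^{p+1}4^{-i}$ for all $i$. Bisect if some $|y_i|>2^{p+2}4^{-i}$. In the remaining cases either decision is allowed. After bisecting, treat the two halves in order.

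On acceptance, $|y|\le2^{p+3}$ for $|\zeta|\le2$. The polynomial $\Phi(y(\zeta),\beta_t+r\zeta)$ is then bounded there by $2^{p'}$, where $p'=\mathrm{poly}$ does not depend on $m$. It vanishes to order $m+1$ at $0$, so it is at most $2^{p'-m}$ for $|\zeta|\le1$.

Take $m=p'+4p+3$. By (5.1) and continuity in time, $y$ stays within $2^{-3p-2}$ of the true solution along the whole interval. Newton's method then recovers the solution at the right end.

By Cauchy's estimates, an interval is bisected only if $\rho_t<4r$. This bounds the depth by poly. It also forces $\rho<5r$ throughout the interval: a disc of radius $5r$ about any point of this piece of the path would contain both the piece and the disc of radius $4r$ about $\beta_t$. Each bisected interval of level $l$ therefore contributes at least $1/(25\kappa^2(l+1))$ to $\mathcal I$. By (5.2), only polynomially many intervals occur.

*Precision.* Obtain the $b_i$ by orthogonalizing independent Gaussian vectors against $z_0$. Obtain the $e_i$ by orthogonalizing $s,\partial_1s,\dots,\partial_ks$, whose Gram determinant is at least $|F(z_0)|^{2k+2}$. Generate $R$ as a Cholesky factor of its Wishart matrix times a Haar unitary matrix. Compute the $y_i$ recursively by running the program for $F$ on truncated power series and inverting $\partial_x\Phi$.

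Outside a further event of small probability, the vectors being orthogonalized have Gram determinants at least $2^{-\mathrm{poly}}$. The inverses used and the Taylor coefficients of order at most $m$ are bounded by $2^{\mathrm{poly}}$. Each of these computations thus loses only polynomially many bits. The acceptance test tolerates rounding, and Newton's correction prevents errors from accumulating between intervals. ∎

## 6 Counting

**Theorem 6.1** *The numbers $D_1,\dots,D_n$, and in particular the degree of the graph of $F$, have an FPRAS.*

**Proof:** Draw a uniformly random flag $\Pi_0\subset\dots\subset\Pi_n=\mathbb P^n$. Start at the point $\Pi_0$. For $k=1,\dots,n$, run the lazy chain on $\Pi_k$ from the point obtained so far.

Suppose that, given $\Pi_{k-1},\dots,\Pi_n$, the current point has law $\mu_{\Pi_{k-1}}$. Average over $\Pi_{k-1}\subset\Pi_k$. By Crofton's formula and (2.2), its law given $\Pi_k,\dots,\Pi_n$ is

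$$\frac{\omega^{k-1}\wedge\omega_0}{D_{k-1}}\le(d+1)\mu_{\Pi_k}.$$

Fix $\eta>0$. By Proposition 4.1, $\lambda(\Pi_k)\le\lambda_*/\eta$ outside an event of probability $\eta$. Corollary 3.4 then gives distance at most $\eta$ from $\mu_{\Pi_k}$ after a number of steps polynomial in the size of $F$ and $1/\eta$. The errors of the stages add. For each $k$, the joint law of $\Pi_k$ and the current point is therefore within $2n\eta$ of the desired law.

The bound $(d+1)\mu_{\Pi_k}$ persists along the chain. So Proposition 5.1 applies to every step, with its failure probability multiplied by $d+1$. Choose $\delta$ small compared with $\eta$ divided by $d+1$ and by the total number of steps. The losses of precision add over the steps, so polynomial precision suffices. Abort any run that exceeds the resulting time bound.

By (2.3),

$$\frac{D_{k-1}}{D_k}=\int_{\Pi_k}\frac{\operatorname{tr}\omega_0}{k}\,d\mu_{\Pi_k}.$$

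The integrand lies in $[0,1]$, and its mean is at least $1/(d+1)$. It can be evaluated with polynomial precision wherever $\Lambda$ is polynomially bounded, which fails only with small probability.

Choose $\eta$ to be a sufficiently small inverse polynomial. By Hoeffding's inequality, polynomially many independent runs estimate all $n$ ratios within a factor $1\pm\varepsilon/(4n)$, with probability at least $3/4$. Multiply their reciprocals, starting from $D_0=1$. ∎

**Proof of Theorem 1.1:** Put $t=\lceil4n/\varepsilon^2\rceil$. The map $(f_0^t,\dots,f_M^t)$ is $F$ followed by a morphism that multiplies the hyperplane class by $t$. Its projective degrees are therefore $t^id_i$, and its size is polynomial. Theorem 6.1 gives estimates $\hat E_k$, within a factor $1\pm\varepsilon/10$, of

$$E_k=\sum_{i=0}^k\binom kit^id_i.$$

Since $\binom ki\le k\binom{k-1}i$ for $i<k$,

$$0\le E_k-t^kd_k\le kE_{k-1}. \tag{6.1}$$

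If $d_k>0$, Pascal's identity and log-concavity give

$$E_k\ge\sum_{i=0}^{k-1}\binom{k-1}it^{i+1}d_{i+1}\ge t\,\frac{d_k}{d_{k-1}}\,E_{k-1}. \tag{6.2}$$

If $k\hat E_{k-1}\le\varepsilon\hat E_k/3$, return $\hat d_k=\hat E_k/t^k$. In this case $kE_{k-1}\le0.41\,\varepsilon E_k$, and (6.1) gives $|\hat d_k-d_k|\le\varepsilon d_k$.

Otherwise return $\hat d_k=0$. Then $kE_{k-1}\ge\varepsilon E_k/4$. Either $d_k=0$, or (6.2) gives $d_k\le\varepsilon d_{k-1}$. ∎

**Proof of Corollary 1.2:** Let $F$ be the homogenization of $\nabla\prod_jg_j$. It defines the map $[\psi]:\mathbb P^n\dashrightarrow\mathbb P^{n-1}$, so $d_n=0$. On a resolution of this map, let $\mathcal Q$ be the pullback of the tautological quotient bundle, of rank $n-1$.

The homogenized gradient of a quadratic cost is $Bx+cz_0$, with $B$ symmetric. It defines a section of $\mathcal Q\otimes\mathcal O_{\mathbb P^n}(1)$ that vanishes where the gradient lies in $\mathbb C\psi$. At each $z=(z_0,x)\ne0$, the vector $Bx+cz_0$ takes all values as $(B,c)$ varies. These sections therefore generate the bundle.

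By Bertini's theorem, a generic one vanishes on a reduced curve with no component in any prescribed proper subvariety. The degree of the central curve is thus the top Chern class of this bundle times the hyperplane class of $\mathbb P^n$. Since $c_k(\mathcal Q)$ is the $k$-th power of the hyperplane class of the target, the degree is $\sum_{k<n}d_k$. Theorem 1.1 approximates this sum with relative error at most $2\varepsilon$. ∎

**Remark 6.2** For a generic linear cost, the same argument applied to $\mathcal Q$ gives the degree $d_{n-1}$. Given a bound on $d_{n-2}/d_{n-1}$, we can approximate it in time that is also polynomial in that bound.

**Proof of Corollary 1.3:** We may assume that the hyperplanes are given by integer linear forms $\ell_1,\dots,\ell_m$ of rank $n+1\ge2$ on $\mathbb C^{n+1}$. Take $f_i=\prod_{j\ne i}\ell_j$. By [15], the characteristic polynomial of the arrangement is

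$$(x-1)\sum_{k=0}^n(-1)^kd_kx^{n-k}.$$

Consequently $d_k$ is the number of $k$-element faces of the reduced broken circuit complex. All maximal faces of this complex have $n$ elements [5]. Counting incidences gives $d_{k-1}\le kd_k$, so Theorem 1.1 approximates every $d_k$ in relative terms.

The coefficients have absolute values $d_k+d_{k-1}$, with $d_{-1}=d_{n+1}=0$. The number of regions is $2\sum_kd_k$ [23]. For the arrangement of a graph, this is the number of acyclic orientations [21]. ∎

## 7 Concluding Remarks

In [10], convexity makes the linearizing map one-to-one, and the Hamiltonian system solves an optimization problem. Here the linearizing map is a covering, possibly with exponentially many sheets, and the system samples them. Yau's theorem supplies a function that drives the chain out of any set of at most half the volume. The height inequality bounds the size of that function. The algorithm computes neither the function nor the heights.

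The results count complex solutions of generic systems built from a fixed map. They do not count real solutions or treat a prescribed special right-hand side. Nor do they give an optimization algorithm under general nonlinear equality constraints. The polynomial bounds are large, and I have not tried to reduce them.

The main remaining question is whether $d_{k-1}$ can be removed from (1.3). This would require reaching solutions that may have doubly exponential size, which the present representation of points does not allow.
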